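# On the fluctuations of wavelet eigenvalues in high dimensions: slow scales, repeated exponents and many components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $r$ largest eigenvalues of the wavelet random matrix, at scale $a$, of $n$ measurements of an $r$-variate fractional signal in $p$-variate noise. Abry, Boniece, Didier and Wendt proved that their logarithms are asymptotically Gaussian if $r$ is fixed, the limiting eigenvalues are simple, $p=O(n/a)$ and $n=o(a^{h_1+3/2})$, where $h_1$ is the smallest scaling exponent. We lift all four restrictions for linear processes with four moments, correlated across both time and rows. Our expansion holds as soon as a noise-to-signal ratio vanishes, however slowly. For fixed $r$ it determines all limit laws, Gaussian or not. For separated clusters of eigenvalues it allows $r=o(n/a)$, which is optimal. For short-memory noise we also find necessary and sufficient conditions on $(n,p,a)$ for the two earlier limit theorems. Without any linear structure, we replace the exponent $h_1+3/2$ by the optimal $2h_1+2$.

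## 1 Introduction

Let $Y=\{Y(t)\}_{t\in\mathbb Z}$ be a $p$-variate stochastic process. Its *wavelet transform* at a dyadic scale $a$ and shift $k$ is the filtered vector
$$D(a,k)=\sum_{\ell\in\mathbb Z}Y(\ell)\,\omega_{a,ak-\ell}\in\mathbb R^p. \tag{1.1}$$
A sample of length $n$ provides $N=n/(a2^j)$ such vectors at scale $a2^j$, and they form the *wavelet random matrix*
$$W=\frac1N\sum_{k=1}^N D(a2^j,k)D(a2^j,k)^*. \tag{1.2}$$
*Wavelet eigenanalysis*, introduced by Abry and Didier (2018a, 2018b), reads the scaling exponents of $Y$ off the eigenvalues of $W$. We consider measurements
$$Y(t)=PX(t)+Z(t), \tag{1.3}$$
where $X$ is an $r$-variate fractional process, $P$ is a deterministic $p\times r$ matrix and $Z$ is noise. Write $\hat\lambda_1\le\dots\le\hat\lambda_r$ for the $r$ largest eigenvalues of $W$.

The high-dimensional theory of this model is due to Abry, Boniece, Didier and Wendt (2024), hereafter ABDW. They fix $r$, give $X$ scaling exponents $-1/2<h_1\le\dots\le h_r$, assume that the wavelet matrix of the noise is bounded in probability, and require
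$$p=O(n/a),\qquad n=o(a^{h_1+3/2}). \tag{1.4}$$
Their Theorem 3.1 states that $\hat\lambda_q/a^{2h_q+1}$ converges to a constant $\xi_q$. Their Theorem 3.2 states that $\log\hat\lambda_q$, centered at the corresponding log-eigenvalue of $\mathbb EW$, is asymptotically Gaussian at rate $\sqrt N$, provided the pairs $(h_q,\xi_q)$ are distinct. Their open problems include the limit law without distinctness, non-Gaussian limits, non-Gaussian noise and the case $r\to\infty$.

We show that the fluctuations are governed by one expansion,
$$\log(\hat\lambda_q-\tau)=\lambda_q(L+G)+o_{\mathbb P}(N^{-1/2}). \tag{1.5}$$
Here $G$ is the standardized fluctuation of the wavelet matrix of $X$, the matrix $L$ is deterministic, and $\tau\ge0$ is an optional deterministic correction for the noise level. For linear processes, (1.5) holds as soon as a noise-to-signal ratio tends to zero. No rate is needed, so $a$ may diverge arbitrarily slowly. Eigenvalues may coincide or nearly coincide. A version for clusters of eigenvalues holds when $r=o(N)$.

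For sub-Gaussian short-memory noise independent of $X$, and a separated eigenvalue, the results read as follows (Corollary 4.1). The only other requirements on $(n,p,a)$ are $a\to\infty$ and $n/a\to\infty$.

| Statement about $\hat\lambda_q$ | ABDW | This paper |
|---|---|---|
| Gaussian limit, centered through $\mathbb EW$ | if (1.4) | if and only if $p=o(n^{1/2}a^{2h_q+1/2})$ |
| Rescaled eigenvalue has its noiseless limit | if (1.4) | if and only if $p=o(na^{2h_q})$ |
| Gaussian limit, suitably centered | if (1.4) | if $p=o(na^{2h_q})$ |
| The last two, for $\hat\lambda_q-\tau$ and noise white in time | not covered | if $p=o(na^{4h_q+1})$ |

For example, let $h_1=1/2$ and $p\asymp n/a$. Then (1.4) asks for $a\gg n^{1/2}$. The original centering is in fact valid for $\hat\lambda_1$ exactly when $a\gg n^{1/5}$, and (1.5) only needs $a\to\infty$.

Related limit theorems for wavelet eigenvalues retain both distinctness and a polynomial lower bound on $a$ (Abry, Boniece, Didier and Wendt 2022; Lucas et al. 2023). A special case with a repeated eigenvalue, in fixed dimension, appears in Abry, Didier and Li (2019, Appendix F). Abry, Didier, Orejola and Wendt (2024) allow $o(\sqrt N)$ components without noise, and study the limiting spectral distribution rather than fluctuations.

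In the literature on spiked covariance matrices, Cai, Han and Pan (2020) obtain limit laws for $o(N^{1/6})$ divergent spikes from independent observations; see also Wang and Fan (2017) and Diaconu (2023). Ding and Yang (2021) treat separable dependence. The closest general result for dependent data that we know is that of Jirak and Wahl (2023), whose relative perturbation expansions cover multiplicities and non-central limits. At rate $\sqrt N$ they need a "relative rank" of order $o(\sqrt N)$. This corresponds to the range in the first row of the table, so the sufficiency in that row is in their spirit. Expansion (1.5) holds far beyond this range, with neither independence nor separability.

Several ideas used below are classical. That a multiple eigenvalue leads to the spectrum of a compressed limit matrix goes back to Anderson (1963); see also Eaton and Tyler (1991) and Bai and Yao (2008). The reduction of outliers to a small eigenvalue problem is standard (e.g., Benaych-Georges and Nadakuditi 2012). Subtracting $\tau$ is the noise reduction of Yata and Aoshima (2012). The order of $p$ in the last row is that of the phase transition found by Feldman (2023) for i.i.d. noise.

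The difficulty in (1.5) is that the noise and the other components can displace $\log\hat\lambda_q$ by much more than $N^{-1/2}$. When $a$ grows slowly, no perturbation series of fixed order reaches that precision. We therefore do not compute the displacement, but prove that it is deterministic up to $o_{\mathbb P}(N^{-1/2})$. The tool is a calculus of resampling seminorms that is stable under products, inverses and smooth cutoffs, and needs only four moments.

Section 2 sets up the framework, Section 3 states the results, and Section 4 gives examples, including those that show optimality. Section 5 contains the main proofs and Section 6 lists open problems. Auxiliary material is in the appendices.

## 2 Framework

### 2.1 Notation

The eigenvalues of a symmetric matrix are ordered increasingly, $\lambda_1(M)\le\lambda_2(M)\le\cdots$. We write $M^*$ for the adjoint, $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms, $\langle A,M\rangle=\sum_{k,l}A_{kl}M_{kl}$, and $\preceq$ for the semidefinite order. Asymptotic symbols applied to matrices refer to the spectral norm, and limits are taken as $n\to\infty$. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

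### 2.2 Measurements

In (1.3), $X$ and $Z$ have finite second moments and $P$ has rank $r$. All of $X,Z,P,p,r$ may depend on $n$. Unless stated otherwise, $X$ and $Z$ may be correlated.

### 2.3 Wavelet analysis

The filters in (1.1) come from a compactly supported orthonormal wavelet with $N_\psi$ vanishing moments (Appendix A). Their properties are used only for the examples. We fix an octave $j$ and a dyadic sequence $a=a(n)$ with $N=n/(a2^j)\to\infty$. As in ABDW, we ignore border effects in the count $N$.

### 2.4 Wavelet random matrices and assumptions

Let $D_X,D_Z$ be the matrices whose columns are the $N$ wavelet coefficients of $X$ and $Z$ at scale $a2^j$. Define $W_X,W_Z$ as in (1.2). Suppose $\mathbb EW_X=\Psi\Psi^*$ with $\Psi$ invertible, and put
$$V=N^{-1/2}\Psi^{-1}D_X,\quad E=N^{-1/2}D_Z,\quad G=VV^*-I,\quad S=\Psi^*P^*P\Psi,\quad T=\mathbb E\,E^*E. \tag{2.1}$$
Thus $W=(P\Psi V+E)(P\Psi V+E)^*$ and $\mathbb EG=0$.

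The eigenvalues $0<\mu_1\le\dots\le\mu_r$ of $S$ are the nonzero eigenvalues of $P(\mathbb EW_X)P^*$. Let $o_1,\dots,o_r$ be corresponding orthonormal eigenvectors of $S$. Let $U$ be the $p\times r$ matrix with orthonormal columns $P\Psi o_i/\sqrt{\mu_i}$. The mean noise level is
$$\bar\tau=N^{-1}\operatorname{tr}\mathbb EW_Z=N^{-1}\operatorname{tr}T.$$

Let $(\varepsilon_i)$ be countably many independent centered variables with unit variance and $\mathbb E\varepsilon_i^4\le C$, called *innovations*. A random matrix $A$ is *linear of level $s$* if $A=\sum_i\varepsilon_iA_i$, where the $A_i$ are deterministic and
$$\sum_i|\langle A_i,M\rangle|^2\le\frac{s^2}{N}\|M\|_F^2\quad\text{for every matrix }M. \tag{2.2}$$
Condition (2.2) says that the covariance matrix of the entries of $\sqrt NA$ has norm at most $s^2$. It extends at once from real to complex $M$.

**Assumption (B1).** With respect to one family of innovations, $V$ is linear of level $O(1)$ and $E$ is linear of some level $\kappa=\kappa_n$.

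**Assumption (B2).** $r/N\to0$ and $\|G\|=o_{\mathbb P}(1)$.

**Assumption (B3) at $\mu=\mu(n)$.** For some deterministic $\tau=\tau_n\in[0,\|T\|]$,
$$\kappa^2(\mu+\|T\|)=o(\mu^2),\qquad \|E^*E-\tau I\|+\|U^*E\|^2=o_{\mathbb P}(\mu).$$

Assumption (B1) bounds the correlations across time and rows but imposes no structure on them. It implies $\|\mathbb EW_Z\|\le\kappa^2$ and $\|T\|\le\kappa^2p/N$. For fixed $r$ it also gives $\|U^*E\|=O_{\mathbb P}(\kappa)$ and, by Lemma B.1, $G=O_{\mathbb P}(N^{-1/2})$, so that (B2) is automatic. If $\kappa=O(1)$ and, as in ABDW, $p=O(N)$ and $\|W_Z\|=O_{\mathbb P}(1)$, then (B3) holds with $\tau=0$ whenever $\mu\to\infty$.

These assumptions do not mention a Hurst matrix. For comparisons we use the scaling hypothesis of ABDW.

**Assumption (S).** The dimension $r$ is fixed and $a\to\infty$. For some invertible $P_H$ and $\mathbf d=\operatorname{diag}(h_i+1/2)$ with $-1/2<h_1\le\dots\le h_r$, the matrices
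$$B_a=a^{-\mathbf d}P_H^{-1}(\mathbb EW_X)(P_H^*)^{-1}a^{-\mathbf d}\qquad\text{and}\qquad P_H^*P^*PP_H$$
have positive definite limits.

Under (S) we take $\Psi=P_Ha^{\mathbf d}R_a$, where $R_aR_a^*=B_a$ and $R_a$ is upper triangular with positive diagonal. Assumptions (A3) and (A5) of ABDW imply (S) and the convergence in law of $\sqrt NG$, jointly over octaves, to a centered Gaussian matrix.

Finally, a set $\mathcal I=\{k+1,\dots,k+d\}\subseteq\{1,\dots,r\}$, with $d$ fixed and $k$ possibly depending on $n$, is a *cluster* if, for some fixed $g\in(0,1)$ and all large $n$,
$$\mu_{k+d}/\mu_{k+1}\to1,\qquad \mu_k/\mu_{k+1}\le1-g,\qquad\mu_{k+d}/\mu_{k+d+1}\le1-g.$$
Here $\mu_0=0$ and $\mu_{r+1}=\infty$. We write $G_{\mathcal I}=(o_i^*Go_l)_{i,l\in\mathcal I}$.

## 3 Main results

### 3.1 Asymptotic behavior of wavelet eigenvalues

The first theorem is the main one. It includes the assertion that the logarithms are defined with probability tending to one.

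**Theorem 3.1.** *Assume (B1) and (B2).*

*(i) Let $r$ be fixed and let (B3) hold at $\mu_1$. There are deterministic symmetric matrices $L=\log S+o(1)$ such that*
$$\log(\hat\lambda_q-\tau)=\lambda_q(L+G)+o_{\mathbb P}(N^{-1/2}),\qquad q=1,\dots,r. \tag{3.1}$$

*(ii) Allow $r$ to grow. Let $\mathcal I=\{k+1,\dots,k+d\}$ be a cluster and let (B3) hold at $\mu_{k+1}$. There are deterministic symmetric $d\times d$ matrices $L_{\mathcal I}=(\log\mu_{k+1})I+o(1)$ such that*
$$\log(\hat\lambda_{k+i}-\tau)=\lambda_i(L_{\mathcal I}+G_{\mathcal I})+o_{\mathbb P}(N^{-1/2}),\qquad i=1,\dots,d. \tag{3.2}$$

In (ii), the components below the cluster may be weaker than the noise.

The second theorem needs a smaller noise-to-signal ratio to reach the same precision. In return it holds path by path, with no hypothesis on distributions or spectral gaps.

**Theorem 3.2.** *For all $p,r,N$ and $q$, on the event where $\|G\|\le1/2$ and $\|W_Z\|\le\mu_q/8$,*
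$$\big|\log\hat\lambda_q-\lambda_q(\log S+G)\big|\le2\|G\|^2+6\sqrt{\|W_Z\|/\mu_q}. \tag{3.3}$$
*The $p-r$ smallest eigenvalues of $W$ never exceed $\|W_Z\|$.*

Either expansion identifies all possible limit laws.

**Corollary 3.1.** *Fix $r$ and suppose $\nu G\overset{d}{\to}\Gamma$ for some $\nu=\nu_n\to\infty$. Assume either*

*(a) $\nu^2\|W_Z\|=o_{\mathbb P}(\mu_1)$, in which case set $L=\log S$ and $\tau=0$; or*

*(b) the hypotheses of Theorem 3.1(i), with $\nu=\sqrt N$.*

*Consider a subsequence along which an ordered orthonormal eigenbasis of $L$ converges to $u_1,\dots,u_r$, and $\nu(\lambda_i(L)-\lambda_q(L))\to c_{iq}\in[-\infty,\infty]$ for all $i,q$. Every subsequence contains such a one. Let $\mathcal B=\mathcal B(q)=\{i:|c_{iq}|<\infty\}$ and $\Gamma_{\mathcal B}=(u_i^*\Gamma u_l)_{i,l\in\mathcal B}$. Then, jointly in $q$,*
$$\nu\big(\log(\hat\lambda_q-\tau)-\lambda_q(L)\big)\overset{d}{\to}\lambda_{q+1-\min\mathcal B}\big(\operatorname{diag}(c_{iq})_{i\in\mathcal B}+\Gamma_{\mathcal B}\big). \tag{3.4}$$
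*The convergence is joint over finitely many octaves if that of $\nu G$ is. If $\Gamma$ is centered Gaussian, the limit vector is Gaussian if and only if every $\Gamma_{\mathcal B}$ is almost surely a multiple of the identity.*

**Remark 3.1.** Assume (A1)–(A3) and (A5) of ABDW, and let $a\to\infty$. By Lemma B.3, $\mu_q/a^{2h_q+1}\to\xi_q>0$. Theorem 3.2 then gives $\hat\lambda_q/a^{2h_q+1}\to\xi_q$ in probability without (1.4).

Condition (a) holds with $\nu=\sqrt N$ as soon as
$$n=o(a^{2h_1+2}). \tag{3.5}$$
This is strictly weaker than (1.4), since $h_1>-1/2$. Under the same assumptions $\lambda_{p-r+q}(\mathbb EW)=\mu_q+O(1)$, so (3.4) may be centered at $\log\lambda_{p-r+q}(\mathbb EW)$.

If the pairs $(h_q,\xi_q)$ are distinct, Lemma B.3 shows that $\mathcal B(q)=\{q\}$ and that $o_q$ converges up to sign. The limit is then $(u_q^*\Gamma u_q)_q$ along the full sequence, which recovers Theorem 3.2 of ABDW. Without distinctness, (3.4) gives the limit law left open there. Example 4.6 shows that (3.5) is optimal under these assumptions.

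The third theorem gives the leading error made by centering through $\mathbb EW$.

**Theorem 3.3.** *Fix $r$. Assume (B1) with $\kappa=O(1)$, where $V$ and $E$ involve disjoint sets of innovations. Suppose $\mu_1\to\infty$ and $\|T-\bar\tau I\|=o(\bar\tau)$. If $\{q\}$ is a cluster and $\|W_Z\|=o_{\mathbb P}(\mu_q)$, then*
$$\log\hat\lambda_q-\log\lambda_{p-r+q}(\mathbb EW)=o_q^*Go_q+(1+o_{\mathbb P}(1))\frac{\bar\tau}{\mu_q}+o_{\mathbb P}(N^{-1/2}). \tag{3.6}$$

### 3.2 Consequences for statistical inference

Wavelet eigenvalue regression estimates $h_q$ by a linear combination of $\log\hat\lambda_q$ over several octaves. By Theorem 3.1, for a separated eigenvalue the random error of this estimator is asymptotically the same as without noise, even at slowly growing scales. The cost of such scales is bias. Theorem 3.3 isolates a part of that bias, $\bar\tau/\mu_q$ at each octave, which is not visible in $\mathbb EW$. Corollary 3.1 shows that Gaussian critical values are in general incorrect for testing $h_q=h_{q+1}$ when $\log\mu_q$ and $\log\mu_{q+1}$ are within $O(N^{-1/2})$ of each other.

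## 4 Examples

We verify the assumptions for the following time-domain model, in which $P_H$ has been absorbed into $P$.

**Model (M).** Let $a\to\infty$ and $r\le N$, and let the singular values of $P$ lie in $[c,C]$. The processes $X$ and $Z$, or their differences of order at most $N_\psi$, are stationary linear processes in one family of innovations. Let $\mathbf d=\operatorname{diag}(h_i+1/2)$ with $0<h_1+1/2\le\dots\le h_r+1/2\le N_\psi$, and let $0\le d_Z\le N_\psi$. The generalized spectral densities satisfy, for $0<|x|\le\pi$,
$$\big\||x|^{\mathbf d}f_X(x)|x|^{\mathbf d}\big\|\le C,\qquad\|f_Z(x)\|\le C|x|^{-2d_Z}, \tag{4.1}$$
and $\operatorname{Re}\big(|x|^{\mathbf d}f_X(x)|x|^{\mathbf d}\big)\succeq cI$ for $0<|x|\le c$.

We say that the noise has *short memory* if $d_Z=0$ and the functions $p^{-1}\operatorname{tr}f_Z$ are equicontinuous at $0$, with values at $0$ bounded away from zero.

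**Proposition 4.1.** *In Model (M) the following hold.*

*(i) Assumption (B1) is satisfied with $\kappa=O(a^{d_Z})$, and $\mu_q\asymp a^{2h_q+1}$ uniformly in $q$.*

*(ii) $\|W_Z\|=O_{\mathbb P}\big(\kappa^2(1+p/N)\log^2(p+N)\big)$.*

*(iii) If the innovations are uniformly sub-Gaussian, then $\|G\|=O_{\mathbb P}(\sqrt{r/N})$. Moreover, with probability tending to one, $\|U^*E\|\le C\kappa$ and $\|E^*E-T\|\le C(\kappa^2+\kappa\|T\|^{1/2})$.*

*(iv) For short-memory noise, $\bar\tau\asymp p/N$ and $\|T-\bar\tau I\|=o(\bar\tau)$. If $Z$ is white in time, $T=\bar\tau I$.*

**Corollary 4.1.** *In Model (M), fix $r$ and the exponents. Let the innovations be uniformly sub-Gaussian, with disjoint sets driving $X$ and $Z$, and let the noise have short memory. Suppose that $\{q\}$ is a cluster and that $\nu\,o_q^*Go_q\overset{d}{\to}\mathcal N(0,1)$ for some $\nu\asymp\sqrt N$.*

*(i) $\nu\big(\log\hat\lambda_q-\log\lambda_{p-r+q}(\mathbb EW)\big)\overset{d}{\to}\mathcal N(0,1)$ if and only if $p=o(n^{1/2}a^{2h_q+1/2})$.*

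*(ii) $\hat\lambda_q/\mu_q\to1$ in probability if and only if $p=o(na^{2h_q})$. In that case $\nu(\log\hat\lambda_q-\ell_n)\overset{d}{\to}\mathcal N(0,1)$ for some deterministic $\ell_n$.*

*(iii) If $Z$ is white in time and $p=o(na^{4h_q+1})$, both limits in (ii) hold with $\hat\lambda_q-\bar\tau$ in place of $\hat\lambda_q$.*

Both statements are proved in Appendix C.

### 4.1 Gaussian instances

**Example 4.1 (operator fractional Brownian motion).** Let $N_\psi\ge2$. Let $X$ be an operator fractional Brownian motion with exponents in $[c,1)$ and spectral density $x^{-\mathbf d}\mathcal A\mathcal A^*x^{-\mathbf d}$ for $x>0$, where $\|\mathcal A\|\le C$ and $\operatorname{Re}\mathcal A\mathcal A^*\succeq cI$. Sampling at integer times adds a bounded positive semidefinite term to this density, so $X$ fits Model (M).

For any Gaussian $X$ in Model (M), $o_q^*Go_q$ has the law of $\sum_{l\le N}\sigma_l(z_l^2-1)$, with $z_l$ i.i.d. standard normal, $0\le\sigma_l\le C/N$ and $\sum\sigma_l=1$. By Lyapunov's theorem, the normality hypothesis of Corollary 4.1 holds with $\nu^{-2}=2\sum\sigma_l^2$.

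Now take Gaussian innovations, $d_Z=0$, $p=O(N)$ and any $r=o(N)$. If $\min_{i\ne q}|h_i-h_q|\log a\to\infty$, then $\{q\}$ is a cluster. Theorem 3.1(ii) shows that $\log\hat\lambda_q$ is asymptotically normal, however slowly $a$ diverges.

**Example 4.2 (a repeated exponent).** Let $X$ consist of a fixed number $r\ge2$ of i.i.d. fractional Brownian motions. Let $P^*P=I$ and $\|W_Z\|=O_{\mathbb P}(1)$, and assume (3.5). Then $S=\mu_1I$, and $G$ has the law of $\sum\sigma_l(z_lz_l^*-I)$ with $z_l$ i.i.d. standard normal in $\mathbb R^r$. The limit in (3.4) is therefore the ordered spectrum of a matrix from the Gaussian orthogonal ensemble.

**Example 4.3 ($r=o(N)$ is optimal).** Let $X$ be standard Gaussian white noise, $Z=0$, $p=r$, $r/N\to\gamma\in(0,1)$ and $P=\operatorname{diag}(1,m,\dots,m)$. For fixed $n$, as $m\to\infty$,
$$\hat\lambda_1=\|P^{-1}(VV^*)^{-1}P^{-1}\|^{-1}\to1/\big((VV^*)^{-1}\big)_{11},$$
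and the limit has the law of $\chi^2_{N-r+1}/N$. If $m=m(n)$ grows fast enough, $\sqrt N\log\hat\lambda_1$ is, after centering, asymptotically $\mathcal N(0,2/(1-\gamma))$. Since $\sqrt NG_{11}$ is asymptotically $\mathcal N(0,2)$, relation (3.2) fails for every deterministic centering.

**Example 4.4 (the range in Corollary 4.1(iii) is optimal).** Let $r=1$, let $X$ be a fractional Brownian motion, and let $Z$ be independent standard Gaussian white noise. Take $p\asymp na^{4h_1+1}$, so that $\bar\tau=p/N\asymp\mu_1^2$. Then $\hat\lambda_1-\bar\tau$ is the top eigenvalue of $yy^*+K$, where
$$y^*=\sqrt{\mu_1}V+U^*E,\qquad K=E^*(I-UU^*)E-\bar\tau I.$$
These two are independent, and $\|y\|^2/\mu_1\to1$ in probability.

By rotation invariance we may take $y$ parallel to the basis vector $e_1$. Then $K_{11}=o_{\mathbb P}(\sqrt{\bar\tau})$, $\sum_{l\ge2}K_{l1}^2=\bar\tau(1+o_{\mathbb P}(1))$, and $\|K\|\le C\sqrt{\bar\tau}$ with probability tending to one. Let $w$ be the unit vector along $(0,K_{21},\dots,K_{N1})$. For $s>0$, the test vector $e_1+sw$ gives
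$$\hat\lambda_1-\bar\tau\ge\frac{\mu_1+(2s-Cs^2)\sqrt{\bar\tau}}{1+s^2}+o_{\mathbb P}(\mu_1).$$
For a small fixed $s$, the fraction exceeds $(1+c)\mu_1$. Hence $(\hat\lambda_1-\bar\tau)/\mu_1$ does not tend to one.

### 4.2 Non-Gaussian instances

**Example 4.5 (linear processes).** In Model (M), fix $r$, let $d_Z=0$, and assume only four moments. By Proposition 4.1(ii), Theorem 3.1(i) applies with $\tau=0$ whenever $(1+p/N)\log^2(p+N)=o(a^{2h_1+1})$. For sub-Gaussian innovations and $p=O(N)$, Proposition 4.1(iii) gives $\|W_Z\|=O_{\mathbb P}(1)$. This verifies the noise assumption (A2) of ABDW for sub-Gaussian linear noise and every wavelet in Appendix A. Beyond Gaussian noise, ABDW discuss it only for i.i.d. noise and the Haar wavelet.

**Example 4.6 (condition (3.5) is optimal).** Let $p=r=P=1$ and let $X$ be a fractional Brownian motion with exponent $h$. Set $Z=\varsigma a^{-h-1/2}X$, where $\varsigma$ is an independent symmetric sign. Then $X$ and $Z$ are uncorrelated, $\mathbb EW_Z=O(1)$, and
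$$\sqrt N\log\frac W{\mathbb EW}=\sqrt N\log\frac{W_X}{\mathbb EW_X}+2\varsigma\sqrt Na^{-h-1/2}(1+o(1)).$$
Suppose (3.5) fails. Along a subsequence, the left side is then either not tight or converges to a Gaussian variable plus an independent nonzero multiple of $\varsigma$. The latter law is not Gaussian, because its characteristic function has zeros.

## 5 Proofs of the main results

We repeatedly use the additivity of inertia. If a principal block of a symmetric matrix is invertible, then the numbers of positive, zero and negative eigenvalues of the matrix are the sums of those of the block and of its Schur complement.

### 5.1 Proving Theorem 3.1

We begin with (ii). We first reduce it to a $d\times d$ eigenvalue problem that is nonlinear in the spectral parameter. Proposition 5.1 identifies the random part of that problem, and we then linearize it.

Replace $\Psi$ by $\Psi(o_1,\dots,o_r)$ and divide the measurements by $\sqrt{\mu_{k+1}}$. We may thus assume
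$$S=\operatorname{diag}(\mu_i),\qquad\mu_{k+1}=1,\qquad\kappa^2(1+\|T\|)\to0.$$
Let $\Lambda=\operatorname{diag}(\max(\mu_i,1))$ and $\Theta=\Lambda^{-1}S\preceq I$. Define
$$F=\Theta^{1/2}V+\Lambda^{-1/2}U^*E,\quad E_\perp=(I-UU^*)E,\quad K=E_\perp^*E_\perp-\tau I,\quad\Xi_0=FF^*-\Theta.$$
By (B1), $F$ is linear of level $O(1)$ and $E_\perp$ is linear of level $\kappa$. By (B2) and (B3),
$$\|K\|+\|\Xi_0\|=o_{\mathbb P}(1). \tag{5.1}$$
Since $P\Psi=US^{1/2}$, we have $(P\Psi V+E)^*(P\Psi V+E)-\tau I=F^*\Lambda F+K$. So $t_i:=\hat\lambda_{k+i}-\tau$ is the $(r-k-i+1)$-th largest eigenvalue of $F^*\Lambda F+K$.

Let $t>\|K\|$. Conjugate $F^*\Lambda F+K-t$ by $(t-K)^{-1/2}$, and use the fact that $MM^*$ and $M^*M$ have the same nonzero eigenvalues. This shows that $F^*\Lambda F+K-t$ has as many positive eigenvalues, and as many zero eigenvalues, as
$$tF(t-K)^{-1}F^*-t\Lambda^{-1}=\Theta-t\Lambda^{-1}+\Xi(t),\qquad\Xi(t)=\Xi_0+FK(t-K)^{-1}F^*. \tag{5.2}$$

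Let $\mathcal J$ be the complement of $\mathcal I$, and restrict $t$ to $|t-1|\le g/2$. The diagonal matrix $\Delta(t)=(\Theta-t\Lambda^{-1})_{\mathcal{JJ}}$ has $k$ entries at most $-g/2$ and $r-k-d$ entries at least $g/2$. By (5.1), $\Xi(t)$ and its derivative are $o_{\mathbb P}(1)$ uniformly in $t$. With probability tending to one, the $\mathcal J$ block of (5.2) therefore has the inertia of $\Delta(t)$ for all such $t$. Its Schur complement is
$$\Phi(t)=I-tS_{\mathcal{II}}^{-1}+\mathcal R(t),\qquad\mathcal R=\Xi_{\mathcal{II}}-\Xi_{\mathcal{IJ}}(\Delta+\Xi_{\mathcal{JJ}})^{-1}\Xi_{\mathcal{JI}}. \tag{5.3}$$
Counting eigenvalues shows that $t_i-t$ and $\lambda_i(\Phi(t))$ have the same sign. Moreover, uniformly in $t$,
$$\Phi(t)=(1-t)I+o_{\mathbb P}(1),\qquad\Phi'(t)=-I+o_{\mathbb P}(1). \tag{5.4}$$
Hence $t_i\to1$ in probability, and $\lambda_i(\Phi(t_i))=0$ with probability tending to one.

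**Proposition 5.1.** *For every deterministic sequence $\rho\to1$ there are deterministic symmetric matrices $M_\rho$ such that*
$$\mathcal R(\rho)=M_\rho+G_{\mathcal I}+o_{\mathbb P}(N^{-1/2}).$$

The proposition is proved in Section 5.2.

**Proof of Theorem 3.1.** Put $L_\rho=(1+\log\rho)I-\rho S_{\mathcal{II}}^{-1}+M_\rho$, so that
$$\Phi(\rho)=L_\rho+G_{\mathcal I}-(\log\rho)I+o_{\mathbb P}(N^{-1/2}).$$
Integrate $\Phi'$ between $\rho$ and $t_i$, and between two deterministic sequences $\rho,\rho'\to1$. By (5.4) and Weyl's inequality,
$$\lambda_i(L_\rho+G_{\mathcal I})-\log\rho=(1+o_{\mathbb P}(1))\log(t_i/\rho)+o_{\mathbb P}(N^{-1/2}), \tag{5.5}$$
$$\|L_\rho-L_{\rho'}\|=o\big(|\log(\rho/\rho')|+N^{-1/2}\big). \tag{5.6}$$
In (5.6) we may write $o$ for $o_{\mathbb P}$ because the left side is deterministic.

Let $\rho_i$ be the smallest median of $t_i$. Then $\rho_1\le\dots\le\rho_d$ and $\rho_i\to1$. By Lemma B.1, $G_{\mathcal I}=O_{\mathbb P}(N^{-1/2})$. Apply (5.5) with $\rho=\rho_i$ on the events $\{t_i\le\rho_i\}$ and $\{t_i\ge\rho_i\}$, each of probability at least $1/2$. This gives the first of the relations
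$$\lambda_i(L_{\rho_i})=\log\rho_i+O(N^{-1/2}),\qquad\log(t_i/\rho_i)=O_{\mathbb P}(N^{-1/2}), \tag{5.7}$$
and the second then follows from (5.5).

It remains to merge the matrices $L_{\rho_i}$ into one. We must show that
$$\inf_L\Big\{\|L\|+\mathbb E\min\Big(1,\sqrt N\max_i|\log t_i-\lambda_i(L+G_{\mathcal I})|\Big)\Big\}\to0,$$
where the minimum is read as $1$ if some $t_i\le0$. It suffices to show this along a further subsequence of any given subsequence. We may therefore assume that every $\sqrt N\log(\rho_i/\rho_l)$ converges in $[-\infty,\infty]$. Finiteness of the limit partitions $\{1,\dots,d\}$ into intervals $\mathcal B$.

Put $\rho_{\mathcal B}=\rho_{\min\mathcal B}$ and $L_{\mathcal B}=L_{\rho_{\mathcal B}}$. By (5.5)–(5.7),
$$\log t_i=\lambda_i(L_{\mathcal B}+G_{\mathcal I})+o_{\mathbb P}(N^{-1/2}),\qquad i\in\mathcal B,$$
$$\lambda_l(L_{\mathcal B})=\log\rho_l+o(|\log(\rho_l/\rho_{\mathcal B})|)+O(N^{-1/2}),\qquad1\le l\le d.$$
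So the eigenvalues of $L_{\mathcal B}$ indexed by $\mathcal B$ equal $\log\rho_{\mathcal B}+O(N^{-1/2})$, and their distance to the other eigenvalues is of larger order than $N^{-1/2}$. Collect them in a diagonal matrix $J_{\mathcal B}$, and let the columns of $O_{\mathcal B}$ be corresponding orthonormal eigenvectors. By Lemma B.2,
$$\log t_i=\lambda_{i+1-\min\mathcal B}\big(J_{\mathcal B}+O_{\mathcal B}^*G_{\mathcal I}O_{\mathcal B}\big)+o_{\mathbb P}(N^{-1/2}),\qquad i\in\mathcal B. \tag{5.8}$$

Let $u,u'$ be columns of $O_{\mathcal B},O_{\mathcal B'}$ with $\mathcal B\ne\mathcal B'$, and let $\lambda,\lambda'$ be their eigenvalues. Then
$$(\lambda-\lambda')u^*u'=u^*(L_{\mathcal B}-L_{\mathcal B'})u',\qquad\lambda-\lambda'\sim\log(\rho_{\mathcal B}/\rho_{\mathcal B'}).$$
By (5.6), $u^*u'\to0$. Along a further subsequence, the $O_{\mathcal B}$ thus converge to matrices $\bar O_{\mathcal B}$ whose columns together form an orthonormal basis. Relation (5.8) remains true with $\bar O_{\mathcal B}$ in place of $O_{\mathcal B}$.

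Set $L_{\mathcal I}=\sum_{\mathcal B}\bar O_{\mathcal B}J_{\mathcal B}\bar O_{\mathcal B}^*$, which is $o(1)$. Lemma B.2, applied now to $L_{\mathcal I}$, turns (5.8) into (3.2). This proves (ii).

For (i), the same subsequence principle lets us assume that all ratios $\mu_i/\mu_{i+1}$ converge. Then $\{1,\dots,r\}$ splits into clusters, and (B3) at $\mu_1$ implies (B3) at each of them. In the basis $(o_i)$, let $L$ be block diagonal with the blocks $L_{\mathcal I}$ given by (ii). Then $L=\log S+o(1)$. By Lemma B.2, the entries of $G$ between different clusters change the eigenvalues of $L+G$ by $O_{\mathbb P}(1/N)$. This gives (3.1). $\square$

### 5.2 Proving Proposition 5.1

Since $\Theta_{\mathcal{II}}=I$, the rows of $F$ and $V$ indexed by $\mathcal I$ differ by linear vectors of level $\kappa$. By Lemma B.1, the entries of $(\Xi_0)_{\mathcal{II}}-G_{\mathcal I}$ have variance $O(\kappa^2/N)=o(1/N)$. It is therefore enough to show that
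$$\mathcal R(\rho)-(\Xi_0)_{\mathcal{II}}\ \text{ is deterministic up to }o_{\mathbb P}(N^{-1/2}). \tag{5.9}$$
We do so in four steps, **(a)–(d)**.

**(a) Truncating the innovations.** Up to deterministic matrices, both $\Xi_0$ and $K$ have the form $A^*A$, where $A=\sum\varepsilon_iA_i$ is linear of level $s$ and has $m$ columns. We treat the two cases together, with the parameters
$$A=F^*:\quad m=r,\ \ s=b=C;\qquad\qquad A=E_\perp:\quad m=N,\ \ s=\kappa,\ \ b^2=1+\|T\|.$$
In both cases $b\ge1$, $sb\le C$, $\|\sum A_i^*A_i\|\le b^2$ and, by (5.1), $\mathbb P(\|A\|>b)\to0$. Taking $M=A_i$ in (2.2) gives $\|A_i\|_F^2\le s^2/N$. Define $\eta\to0$ by $\eta^8=r/N+\kappa^2(1+\|T\|)$. Then
$$\sum_i\|A_i\|_F^4\le\frac mNs^2b^2\le C\eta^8. \tag{5.10}$$

We may assume that the sums are finite. Indeed, for each $n$ the partial sums converge in probability, the matrix in (5.9) is continuous in $(F,E_\perp)$ where $\|K\|+\|\Xi_0\|$ is small, and the bounds on the $A_i$ survive the deletion of terms.

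We use the Hoffmann-Jørgensen inequality (Ledoux and Talagrand 1991, Proposition 6.8). If $\Sigma$ is a finite sum of independent symmetric random vectors $\xi_i$ in a normed space and $\mathbb P(\|\Sigma\|>t_0)\le(8\cdot3^4)^{-1}$, then
$$\mathbb E\|\Sigma\|^4\le C\big(t_0^4+\mathbb E\max_i\|\xi_i\|^4\big).$$
Apply this to the difference between $A$ and an independent copy, with $t_0=2b$. Together with Jensen's inequality and (5.10), it gives $\mathbb E\|A\|^4\le Cb^4$.

Let $\mathcal T$ be the event that $|\varepsilon_i|\,\|A_i\|_F\le\eta$ for all $i$ and both choices of $A$. By (5.10), $\mathbb P(\mathcal T^c)\le C\eta^4\to0$. So it suffices to prove (5.9) conditionally on $\mathcal T$, and we work under that law from now on. The innovations remain independent, because $\mathcal T$ is a product set. For large $n$, expectations of nonnegative variables at most double, so
$$\mathbb E\varepsilon_i^4\le C,\qquad\mathbb P(|\varepsilon_i|\le2)\ge\tfrac12,\qquad\mathbb E\|A\|^4\le Cb^4. \tag{5.11}$$
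The innovations need no longer be centered, and centering is not used below.

**(b) A resampling calculus.** Let $\varepsilon^{(i)}$ be $\varepsilon$ with $\varepsilon_i$ replaced by an independent copy $\varepsilon_i'$. Write $\mathbb E'$ for expectation over the copies. For a matrix function $M=M(\varepsilon)$, set
$$\nabla_iM=\big(M(\varepsilon^{(i)})-M(\varepsilon)\big)\mathbf 1\{|\varepsilon_i|\le2\},$$
$$\alpha(M)^2=N\sup_{x,y}\sum_i\mathbb E'|y^*(\nabla_iM)x|^2,\qquad\beta_0(M)^4=N\sup_x\sum_i\mathbb E'\|(\nabla_iM)x\|^4.$$
The suprema run over complex unit vectors and are taken for each fixed $\varepsilon$. Further define
$$\beta(M)=\max(\beta_0(M),\beta_0(M^*)),\quad\bar\alpha=\|\alpha\|_{L^2},\quad\bar\beta=\|\beta\|_{L^4},\quad\|M\|_\infty=\sup_{\varepsilon\in\mathcal T}\|M(\varepsilon)\|.$$
These are seminorms, and they obey three rules.

*Variance.* For real $M$ and fixed real unit vectors $x,y$,
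$$\operatorname{Var}(y^*Mx)\le2\bar\alpha(M)^2/N. \tag{5.12}$$
To see this, let $f=y^*Mx$ and let $\operatorname{Var}_i$ denote the variance in $\varepsilon_i$ alone. For every value of $\varepsilon_i$ we have $\operatorname{Var}_if\le\mathbb E'(f(\varepsilon^{(i)})-f(\varepsilon))^2$. Integrating over $\{|\varepsilon_i|\le2\}$ gives $\mathbb E\operatorname{Var}_if\le2\,\mathbb E\mathbb E'(\nabla_if)^2$. Now apply the Efron–Stein inequality $\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}_if$ (Boucheron, Lugosi and Massart 2013, Theorem 3.1).

*Products.* For two matrix functions,
$$\begin{aligned}\bar\beta(M_1M_2)&\le\bar\beta(M_1)\|M_2\|_\infty+\|M_1\|_\infty\bar\beta(M_2),\\ \bar\alpha(M_1M_2)&\le\bar\alpha(M_1)\|M_2\|_\infty+\|M_1\|_\infty\bar\alpha(M_2)+\bar\beta(M_1)\bar\beta(M_2).\end{aligned} \tag{5.13}$$
Both follow from Minkowski's inequality and the identities
$$\nabla_i(M_1M_2)=(\nabla_iM_1)M_2+M_1(\varepsilon^{(i)})\nabla_iM_2=(\nabla_iM_1)M_2+M_1\nabla_iM_2+(\nabla_iM_1)(\nabla_iM_2).$$
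For the last term, use $|y^*(\nabla_iM_1)(\nabla_iM_2)x|\le\|(\nabla_iM_1)^*y\|\,\|(\nabla_iM_2)x\|$ and the Cauchy–Schwarz inequality.

*Smooth functions.* For symmetric $M$ and fixed $\chi\in C_c^\infty(\mathbb R)$,
$$\bar\beta(\chi(M))\le C\bar\beta(M),\qquad\bar\alpha(\chi(M))\le C\big(\bar\alpha(M)+\bar\beta(M)^2\big). \tag{5.14}$$
Indeed, Duhamel's formula reads
$$\nabla_ie^{\mathrm iuM}=\mathrm i\int_0^ue^{\mathrm i(u-v)M(\varepsilon^{(i)})}(\nabla_iM)e^{\mathrm ivM}\,dv.$$
The first factor is unitary, and the unit vector $e^{\mathrm ivM}x$ depends on neither the index $i$ nor $\varepsilon'$. Hence $\beta(e^{\mathrm iuM})\le|u|\beta(M)$. Next, on $\{|\varepsilon_i|\le2\}$ write the first factor as $e^{\mathrm i(u-v)M}+\nabla_ie^{\mathrm i(u-v)M}$ and argue as for products. This gives $\alpha(e^{\mathrm iuM})\le|u|\alpha(M)+u^2\beta(M)^2$. Integrating against the Fourier transform of $\chi$ yields (5.14).

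**(c) Estimating the building blocks.** Let $\theta_i=(\varepsilon_i'-\varepsilon_i)\mathbf 1\{|\varepsilon_i|\le2\}$. Then $\mathbb E'\theta_i^4\le C$, $|\theta_i|\,\|A_i\|\le2\eta$, and
$$\nabla_i(A^*A)=\theta_iH_i+\theta_i^2A_i^*A_i,\qquad H_i=A_i^*A+A^*A_i.$$
Inequality (2.2) is deterministic, so it also applies to matrices $M$ that depend on $\varepsilon$. It gives $\sum_i|y^*H_ix|^2\le4s^2\|A\|^2/N$. Letting $y$ run over a basis, we get $\sum_i\|H_ix\|^2\le4ms^2\|A\|^2/N$. Since also $\|H_i\|^2\le4s^2\|A\|^2/N$,
$$N\sum_i\|H_ix\|^4\le16\,\frac mN\,s^4\|A\|^4.$$
For the quadratic term, $N\sum_i\|A_ix\|^2\|A_iy\|^2\le s^2b^2$ for all unit $x,y$, and
$$\theta_i^8\|A_i^*A_ix\|^4\le16\eta^4\theta_i^4\|A_ix\|^4.$$
Combining these bounds,
$$\alpha(A^*A)\le Cs(\|A\|+b),\qquad\beta(A^*A)^4\le C\frac mNs^4\|A\|^4+C\eta^4s^2b^2.$$
By (5.10) and (5.11), it follows that
$$\bar\alpha(\Xi_0)\le C,\qquad\bar\alpha(K)\le C\eta^4,\qquad\bar\beta(\Xi_0)+\bar\beta(K)\le C\eta. \tag{5.15}$$

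Finally, write $F=\sum\varepsilon_iF_i$, so that $\nabla_iF=\theta_iF_i$. By (2.2), $\|F_i\|^2\le C/N$, $\sum_i\|F_ix\|^2\le Cr/N$ and $\sum_i\|F_i^*y\|^2\le C$. These bounds and (2.2) give $\bar\alpha(F)+\bar\beta(F)\le C$.

**(d) Assembling the Schur complement.** Call a sequence of matrix functions $M$

- *bounded* if $\|M\|_\infty$, $\bar\beta(M)$ and $\bar\alpha(M)$ are all $O(1)$;
- *small* if it is bounded and $\|M\|_\infty+\bar\beta(M)\to0$;
- *negligible* if it is small and $\bar\alpha(M)\to0$.

Each class is closed under sums and under taking submatrices. By (5.13), each is closed under multiplication by a bounded sequence, and **the product of two small sequences is negligible**.

If $M$ is small, induction in (5.13) gives, for $l\ge2$,
$$\bar\beta(M^l)\le l\|M\|_\infty^{l-1}\bar\beta(M),\qquad\bar\alpha(M^l)\le l\|M\|_\infty^{l-1}\bar\alpha(M)+l^2\|M\|_\infty^{l-2}\bar\beta(M)^2.$$
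By the Neumann series, $(\Delta+M)^{-1}$ is therefore bounded whenever $M$ is small and $\Delta$ is deterministic with $\|\Delta^{-1}\|=O(1)$.

Fix a real $\chi\in C_c^\infty(\mathbb R)$ with $\chi(x)=x$ on $[-2,2]$. By (5.1) we can choose $\zeta\to0$ with $\zeta\ge\eta$ and $\mathbb P(\|K\|+\|\Xi_0\|>\zeta)\to0$. Put
$$\tilde K=\zeta\chi(K/\zeta),\qquad\tilde\Xi_0=\zeta\chi(\Xi_0/\zeta),$$
and let $\tilde F$ be the upper right block of $\chi\begin{pmatrix}0&F\\F^*&0\end{pmatrix}$. With probability tending to one, these three matrices equal $K$, $\Xi_0$ and $F$. By (5.14), step (c) and $\eta^2/\zeta\to0$, the sequence $\tilde F$ is bounded, $\tilde\Xi_0$ is small, and $\tilde K$ is negligible.

Define $\tilde\Xi$ and $\tilde{\mathcal R}$ by (5.2) and (5.3) at $t=\rho$, using the modified matrices. Then $\tilde\Xi-\tilde\Xi_0=\tilde F\tilde K(\rho-\tilde K)^{-1}\tilde F^*$ is negligible, so $\tilde\Xi$ is small. The matrix
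$$\tilde\Xi_{\mathcal{IJ}}\big(\Delta(\rho)+\tilde\Xi_{\mathcal{JJ}}\big)^{-1}\tilde\Xi_{\mathcal{JI}}$$
has two small factors and one bounded factor, so it is negligible too. Hence $\tilde{\mathcal R}-(\tilde\Xi_0)_{\mathcal{II}}$ is negligible.

By (5.12), each of its $d^2$ entries differs from its mean by $o_{\mathbb P}(N^{-1/2})$. This matrix equals $\mathcal R(\rho)-(\Xi_0)_{\mathcal{II}}$ with probability tending to one, which proves (5.9). $\square$

### 5.3 Proving Theorem 3.2 and Corollary 3.1

The following lemma is an eigenvalue version of $1-1/x\le\log x\le x-1$.

**Lemma 5.1.** *For positive definite $r\times r$ matrices $S,B$ and every $q$,*
$$\lambda_q(\log S+I-B^{-1})\le\log\lambda_q(S^{1/2}BS^{1/2})\le\lambda_q(\log S+B-I).$$
*If $\|B-I\|\le1/2$, the outer terms differ by at most $2\|B-I\|^2$.*

**Proof.** Let $x=\lambda_q(S^{1/2}BS^{1/2})$. By Sylvester's law of inertia, $\lambda_q(B-xS^{-1})=0$. Since $I-xS^{-1}\preceq\log S-(\log x)I$, we obtain $0\le\lambda_q(B-I+\log S)-\log x$, which is the upper bound. Applying it to $S^{-1}$, $B^{-1}$ and the index $r+1-q$ gives the lower bound. The last claim follows from $(B-I)-(I-B^{-1})=(B-I)^2B^{-1}$. $\square$

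**Proof of Theorem 3.2.** Let $x=\lambda_q(S^{1/2}(I+G)S^{1/2})$, so that $x\ge\mu_q/2$. The number $\sqrt x$ is the $(r-q+1)$-th largest singular value of $P\Psi V$. By Weyl's inequality for singular values,
$$\Big|\sqrt{\hat\lambda_q/x}-1\Big|\le\frac{\|E\|}{\sqrt x}\le\sqrt{2\|W_Z\|/\mu_q}\le\frac12.$$
Hence $|\log(\hat\lambda_q/x)|\le4\sqrt{2\|W_Z\|/\mu_q}$, and Lemma 5.1 gives (3.3). The last assertion follows from the same inequality of Weyl, because $P\Psi V$ has rank at most $r$. $\square$

**Proof of Corollary 3.1.** In both cases, $\log(\hat\lambda_q-\tau)=\lambda_q(L+G)+o_{\mathbb P}(1/\nu)$. The set $\mathcal B$ is an interval, and the eigenvalues of $L$ that it indexes are separated from the others by a gap of larger order than $1/\nu$. By Lemma B.2, compressing $L+G$ to their eigenvectors costs $o_{\mathbb P}(1/\nu)$. The continuous mapping theorem now gives (3.4), jointly as claimed.

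Let $\Gamma$ be centered Gaussian. If every $\Gamma_{\mathcal B}$ is scalar, the limit is $(u_q^*\Gamma u_q)_q$, which is Gaussian. Otherwise some $\Gamma_{\mathcal B}$ has a nonzero Gaussian traceless part. Consider the difference between the limit coordinates $\max\mathcal B$ and $\min\mathcal B$. Up to an additive constant, it is the diameter of the spectrum of $\operatorname{diag}(c_{iq})_{i\in\mathcal B}+\Gamma_{\mathcal B}$. It is thus bounded below and unbounded above, and so it is not Gaussian. $\square$

### 5.4 Proving Theorem 3.3

Here we work in an eigenbasis of $\mathbb EW=P\Psi\Psi^*P^*+\mathbb EW_Z$. Let $\Lambda$ now be the diagonal matrix of its $r$ largest eigenvalues, in increasing order. Let $U_1$ contain corresponding orthonormal eigenvectors, and let $U_2$ contain the remaining ones.

Since $\|\mathbb EW_Z\|\le\kappa^2$, we have $\Lambda_{ii}=\mu_i+O(1)$ and $\|U_2^*P\Psi\|\le\kappa$. The matrix $Q=\Lambda^{-1/2}U_1^*P\Psi$ satisfies $QQ^*=I+O(1/\mu_1)$. The eigenvalue $\mu_q$ of $P\Psi\Psi^*P^*$ is isolated by a gap that tends to infinity, while the perturbation $\mathbb EW_Z$ is bounded. So the $q$-th columns of $U_1$ and $U$ agree up to sign and $o(1)$. It follows that $|e_q^*Qo_q|\to1$, whence
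$$Q^*e_q=\pm o_q+o(1). \tag{5.16}$$

Put $F=QV+\Lambda^{-1/2}U_1^*E$ and $Y_2=U_2^*(P\Psi V+E)$. In the chosen basis, $W$ is the Gram matrix of the rows of $\Lambda^{1/2}F$ and $Y_2$. Thus $\mathbb EFF^*=I$ and $\mathbb EY_2F^*=0$. Also $\|Y_2\|^2=o_{\mathbb P}(\mu_q)$. By Lemma B.1,
$$FF^*=I+QGQ^*+o_{\mathbb P}(N^{-1/2}). \tag{5.17}$$
The matrix
$$Y_2F^*-U_2^*EV^*Q^*=U_2^*P\Psi\,VF^*+U_2^*EE^*U_1\Lambda^{-1/2}$$
is centered, because both terms on the left are. Applying Lemma B.1 to the entries of $VF^*$ and $EE^*U_1$ bounds its mean squared Frobenius norm by $C(1/N+\bar\tau/\mu_1)$.

Now condition on $V$. Inequality (2.2) and Lemma B.1 give
$$\|U_1^*EV^*\|^2=O_{\mathbb P}(1/N),\qquad VE^*EV^*=VTV^*+O_{\mathbb P}\big(\sqrt{\bar\tau/N}\big).$$
Since $VTV^*=\bar\tau(I+o_{\mathbb P}(1))$ and $\sqrt{\bar\tau/N}=o(\bar\tau+N^{-1/2})$, we conclude that
$$FY_2^*Y_2F^*=\bar\tau I+o_{\mathbb P}(\bar\tau+N^{-1/2}). \tag{5.18}$$
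The left side is $o_{\mathbb P}(\mu_q)$, so in particular $\bar\tau=o(\mu_q)$.

By Theorem 3.2, $\hat\lambda_q=\mu_q(1+o_{\mathbb P}(1))$. Hence $Y_2Y_2^*-\hat\lambda_q$ is negative definite with probability tending to one. Taking its Schur complement in $W-\hat\lambda_q$ shows that $\hat\lambda_q=\lambda_q(\Lambda^{1/2}B\Lambda^{1/2})$, where
$$B=FF^*+FY_2^*(\hat\lambda_q-Y_2Y_2^*)^{-1}Y_2F^*.$$
By (5.17) and (5.18), $B=I+QGQ^*+(\bar\tau/\mu_q)I+o_{\mathbb P}(\bar\tau/\mu_q+N^{-1/2})$. Lemma 5.1 gives
$$\log\hat\lambda_q=\lambda_q(\log\Lambda+QGQ^*)+\bar\tau/\mu_q+o_{\mathbb P}(\bar\tau/\mu_q+N^{-1/2}).$$
By Lemma B.2 and (5.16), the first term is $\log\Lambda_{qq}+o_q^*Go_q+o_{\mathbb P}(N^{-1/2})$. This proves (3.6). $\square$

## 6 Conclusion and open problems

For linear processes, the fluctuations of the top wavelet log-eigenvalues are generated by the latent process alone as soon as the noise-to-signal ratio vanishes. Rate conditions linking $n$, $p$ and $a$ are needed only to justify a particular centering, and Corollary 4.1 gives the exact condition for the centering of ABDW. Repeated eigenvalues lead to the laws (3.4).

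Several questions remain.

1. The matrix $L$ in Theorem 3.1 is not explicit. Theorems 3.2 and 3.3 give it, or its leading correction, only in narrower ranges. Inference in the full range would require estimating $L$ to precision $o(N^{-1/2})$.
2. For growing $r$, Theorem 3.1 concerns clusters of fixed size. Theorem 3.2 needs no gaps, but when $\|G\|\asymp\sqrt{r/N}$ it reaches precision $o(N^{-1/2})$ only for $r=o(\sqrt N)$.
3. The limit laws at the boundaries $r\asymp N$ and $\kappa^2\|T\|\asymp\mu^2$, under general dependence, are not determined here.

## Appendix A. Assumptions on the wavelet multiresolution analysis

The scaling function $\phi$ and the wavelet $\psi$ are compactly supported and generate an orthonormal multiresolution analysis, with $\hat\phi(0)=1$. The wavelet has $N_\psi\ge1$ vanishing moments, and $|\hat\psi(x)|\le C(1+|x|)^{-\alpha_\psi}$ for some $\alpha_\psi>1$. The filters in (1.1) are $\omega_{a,\ell}=a^{-1/2}\int\phi(t+\ell)\psi(t/a)\,dt$.

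We use two facts. First, for dyadic $a\ge2$ the sequences $(\omega_{a,ak-\ell})_\ell$, $k\in\mathbb Z$, are orthonormal, being the coordinates of orthonormal wavelets in the basis $\{\phi(\cdot-\ell)\}$. Second, by relation (78) of Moulines, Roueff and Taqqu (2007), the transfer function $\mathcal H_a(x)=\sum_\ell\omega_{a,\ell}e^{-\mathrm i\ell x}$ satisfies
$$|\mathcal H_a(x)|\le Ca^{1/2}|ax|^{N_\psi}(1+a|x|)^{-\alpha_\psi-N_\psi},\qquad|x|<\pi. \tag{A.1}$$

## Appendix B. Auxiliary statements

**Lemma B.1.** *Let $u=\sum\varepsilon_iu_i$ and $v=\sum\varepsilon_iv_i$ be random vectors of the same length, with $v$ linear of level $s$. Then $\operatorname{Var}\langle u,v\rangle\le Cs^2\,\mathbb E\|u\|^2/N$.*

**Proof.** A quadratic form in the innovations has variance at most $C$ times the sum of its squared coefficients. By (2.2), $\sum_{i,l}\langle u_i,v_l\rangle^2\le s^2N^{-1}\sum_i\|u_i\|^2$. $\square$

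The next lemma is a standard quadratic residual bound (cf. Mathias 1998).

**Lemma B.2.** *Let $L,G$ be symmetric. Let $\mathcal B$ be an interval of indices such that the corresponding eigenvalues of $L$ are at distance at least $g>0$ from the others, and suppose $\|G\|\le g/4$. Let the columns of $O$ be corresponding orthonormal eigenvectors. Then, for $q\in\mathcal B$,*
$$\big|\lambda_q(L+G)-\lambda_{q+1-\min\mathcal B}(O^*(L+G)O)\big|\le2\|G\|^2/g.$$

**Proof.** Let $t=\lambda_q(L+G)$. By Weyl's inequality, the block of $L+G-t$ complementary to $O$ has exactly $\min\mathcal B-1$ negative eigenvalues, and its inverse has norm at most $2/g$. By additivity of inertia, eigenvalue number $q+1-\min\mathcal B$ of its Schur complement is zero. That complement differs from $O^*(L+G)O-t$ by at most $2\|G\|^2/g$ in norm. $\square$

**Lemma B.3.** *Under (S), $\mu_q/a^{2h_q+1}$ converges to some $\xi_q>0$. If $(h_q,\xi_q)\ne(h_i,\xi_i)$ for all $i\ne q$, then $\{q\}$ is a cluster and $o_q$ converges up to sign.*

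**Proof.** Since $R_a$ is upper triangular and converges, $a^{\mathbf d}R_aa^{-\mathbf d}$ converges to an invertible block diagonal matrix. Hence $S=a^{\mathbf d}\Omega_na^{\mathbf d}$, where $\Omega_n$ tends to a positive definite matrix $\Omega$.

Split the indices into groups $-,0,+$ according to the sign of $h_i-h_q$, and let $J=\operatorname{diag}(a^{-\max(h_i-h_q,0)})$. Then
$$J(I+a^{-2h_q-1}S)J\to\begin{pmatrix}I&0&0\\0&I+\Omega_{00}&\Omega_{0+}\\0&\Omega_{+0}&\Omega_{++}\end{pmatrix}.$$
Invert, and multiply by $J$ on both sides. With the positive definite matrix $\Omega^{(q)}=\Omega_{00}-\Omega_{0+}\Omega_{++}^{-1}\Omega_{+0}$, we obtain
$$(I+a^{-2h_q-1}S)^{-1}\to\operatorname{diag}\big(I,(I+\Omega^{(q)})^{-1},0\big).$$
So the $\xi_i$ with $h_i=h_q$ are the eigenvalues of $\Omega^{(q)}$. The remaining claims follow because eigenvectors of simple limiting eigenvalues converge up to sign. $\square$

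## Appendix C. Proofs: Section 4

**Proof of Proposition 4.1.** Since $j$ is fixed, we write $a$ for $a2^j$.

*(i)* For a matrix $M$ with columns $m_1,\dots,m_N$, put $\hat m(y)=\sum_km_ke^{-\mathrm iky}$. The spectral representation gives
$$\operatorname{Var}\langle a^{-\mathbf d}D_X,M\rangle=\int_{-\pi}^\pi|\mathcal H_a(x)|^2\,\hat m(ax)^*a^{-\mathbf d}f_X(x)a^{-\mathbf d}\hat m(ax)\,dx.$$
By (4.1), $\|a^{-\mathbf d}f_X(x)a^{-\mathbf d}\|\le C\max(1,|ax|^{-2N_\psi})$. By (A.1) and Parseval's identity on each period of $\hat m$, the variance is at most
$$C\int_{\mathbb R}\|\hat m(y)\|^2(1+|y|)^{-2\alpha_\psi}dy\le C\|M\|_F^2.$$
The same computation for $Z$ gives $\kappa=O(a^{d_Z})$.

Similarly, for a unit vector $w\in\mathbb R^N$ and $R\ge1$, orthonormality of the filters and (A.1) give
$$\int_{-\pi}^\pi|\mathcal H_a(x)\hat w(ax)|^2dx=2\pi,\qquad\int_{R/a<|x|\le\pi}|\mathcal H_a(x)\hat w(ax)|^2dx\le CR^{1-2\alpha_\psi}. \tag{C.1}$$
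Take $w=e_1$ and a large fixed $R$, so that $|\mathcal H_a|^2$ has mass at least $\pi$ on $|x|\le R/a$. On that set $\operatorname{Re}(a^{-\mathbf d}f_Xa^{-\mathbf d})\succeq cR^{-2N_\psi}I$ for large $n$. Therefore
$$cI\preceq a^{-\mathbf d}(\mathbb EW_X)a^{-\mathbf d}\preceq CI.$$
It follows that $\|\Psi^{-1}a^{\mathbf d}\|\le C$, so $V$ has level $O(1)$. The Courant–Fischer principle gives $\mu_q\asymp a^{2h_q+1}$.

*(ii)* By Tropp (2016, Theorem I), a sum $\Sigma$ of independent centered $p\times N$ matrices $\xi_i$ satisfies
$$\mathbb E\|\Sigma\|^2\le C\log(p+N)\max\big(\|\mathbb E\Sigma\Sigma^*\|,\|\mathbb E\Sigma^*\Sigma\|\big)+C\log^2(p+N)\,\mathbb E\max_i\|\xi_i\|^2.$$
For $\Sigma=E$, the first maximum is at most $\kappa^2(1+p/N)$. Writing $E=\sum\varepsilon_iE_i$, the last expectation is at most $C(\sum_i\|E_i\|_F^4)^{1/2}\le C\kappa^2\sqrt{p/N}$.

*(iii)* For uniformly sub-Gaussian innovations, the Hanson–Wright inequality (Rudelson and Vershynin 2013) states that
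$$\mathbb P\big(|\varepsilon^*Q\varepsilon-\operatorname{tr}Q|>C(\sqrt u\,\|Q\|_F+u\|Q\|)\big)\le2e^{-u}.$$
Let $A$ be linear of level $s$ with $m$ columns, and let $b^2=\|\mathbb EA^*A\|$. For a unit vector $w$, we have $\|Aw\|^2=\varepsilon^*Q\varepsilon$, where $Q\succeq0$, $\|Q\|\le s^2/N$ and $\operatorname{tr}Q\le b^2$. Hence $\|Q\|_F^2\le s^2b^2/N$. A union bound over a $1/4$-net of the sphere shows that, with probability at least $1-2\cdot9^me^{-u}$,
$$\|A^*A-\mathbb EA^*A\|\le C\big(sb\sqrt{u/N}+s^2u/N\big).$$
Apply this to $V^*$ with $u$ a large multiple of $r$, and to $E$ and $U^*E$ with $u=3N$. For $U^*E$ we have $b^2\le\kappa^2r/N\le\kappa^2$. In (ii) and (iii), infinite sums are handled by passing to the limit.

*(iv)* For a unit vector $w$,
$$w^*Tw=N^{-1}\int_{-\pi}^{\pi}|\mathcal H_a(x)\hat w(ax)|^2\operatorname{tr}f_Z(x)\,dx.$$
By (C.1) with $R=\sqrt a$, we get $T=2\pi N^{-1}\operatorname{tr}f_Z(0)\,(I+o(1))$. There is no error term if $f_Z$ is constant. $\square$

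**Proof of Corollary 4.1.** By Proposition 4.1, $\kappa=O(1)$, $\|E^*E-\bar\tau I\|=o(\bar\tau)+O_{\mathbb P}(1+\sqrt{\bar\tau})$, and
$$\frac{\bar\tau}{\mu_q}\asymp\frac p{na^{2h_q}},\qquad\frac{\sqrt N\bar\tau}{\mu_q}\asymp\frac p{n^{1/2}a^{2h_q+1/2}},\qquad\frac{\bar\tau}{\mu_q^2}\asymp\frac p{na^{4h_q+1}}.$$

Suppose first that $\bar\tau/\mu_q\to0$. Then (B3) holds at $\mu_q$ with $\tau=0$, and Theorem 3.1(ii) gives both limits in (ii). Theorem 3.3 also applies. It shows that the limit in (i) holds exactly when $\sqrt N\bar\tau/\mu_q\to0$.

Otherwise, $\bar\tau/\mu_q\to\gamma\in(0,\infty]$ along a subsequence. If $\gamma<\infty$, then (B3) holds with $\tau=\bar\tau$, and Theorem 3.1(ii) gives $\hat\lambda_q/\mu_q\to1+\gamma$ in probability. If $\gamma=\infty$, then
$$\hat\lambda_q\ge\lambda_1(E^*E)-\|U^*E\|^2=\bar\tau(1+o_{\mathbb P}(1)),$$
so $\hat\lambda_q/\mu_q\to\infty$. Since $\lambda_{p-r+q}(\mathbb EW)/\mu_q\to1$, the limit in (i) and the first limit in (ii) fail in both cases.

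For (iii), we have $T=\bar\tau I$ and $\|E^*E-\bar\tau I\|=O_{\mathbb P}(1+\sqrt{\bar\tau})=o_{\mathbb P}(\mu_q)$. So (B3) holds at $\mu_q$ with $\tau=\bar\tau$, and Theorem 3.1(ii) applies. $\square$
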